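\documentclass[a4paper]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Contiguity between latent intensity models\\ and nearly unstable self-exciting processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kimura \cite{K} constructed confidence intervals for the correlation between latent intensities,
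under conditions which exclude a substantial feedback from the events to the intensities.
In this paper, we determine when such feedback can be detected.
Our model contains multivariate doubly stochastic Poisson processes with diffusion intensities,
nearly unstable Hawkes processes whose kernels are sums of exponentials, and combinations of the two mechanisms.
All event times in a fixed interval are observed, and their number tends to infinity.
We prove that two models are mutually contiguous if and only if their local spectra coincide,
and we find the limit of the likelihood ratio.
Hence no statistic, of any order, consistently separates two mechanisms which agree to second order.
In particular, no valid confidence interval for the correlation of the exogenous shocks can shrink once feedback is allowed.
For the exponential Hawkes process against the Cox--Ingersoll--Ross intensity $X$,
the log-likelihood ratio is asymptotically mixed normal with variance $\langle \log X\rangle_T/72$.
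\end{abstract}

\section{Introduction}

The arrival rates of orders and transactions fluctuate during a day, and they fluctuate together.
There are two standard explanations.
In a doubly stochastic Poisson (Cox) process, the rates follow a latent process which is not affected by the events.
Kimura and Yoshida \cite{KY} estimated the correlation between such latent processes,
and Kimura \cite{K} supplied the variance estimators needed for a confidence interval.
In a Hawkes process (Hawkes \cite{H}), the events themselves move the rates.
Fitted Hawkes processes are often nearly unstable (Hardiman et al.\ \cite{HBB}),
although a moving background rate can produce the same finding (Filimonov and Sornette \cite{FS}).

Jaisson and Rosenbaum \cite{JR} proved that the rescaled intensity of a nearly unstable Hawkes process converges to a diffusion.
Thus both explanations lead to It\^o intensities, and an estimated correlation may reflect either common shocks or mutual excitation.
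Equality of the weak limits does not tell us whether the two can be distinguished,
because the event times contain far more information than the limit path.

Several results on this question are available.
Examples with equal second order structure were given by Hawkes \cite{H} and, in the multivariate case, by Jung and Lee \cite{JL},
who separate them by third order cumulants.
Petrillo \cite{P} proved that a stationary univariate Hawkes process with a continuous nonzero kernel is a Cox process exactly when the kernel is exponential;
the latent intensity then has jumps.
For the other kernels, he constructed tests which are consistent in the long run.
Potiron et al.\ \cite{PSVY} test for a subcritical Hawkes component over an It\^o baseline in a high frequency setting.
Herrera-Mar\'in \cite{HM} bounded the relative entropy between two Hawkes processes with different distances to criticality.
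To our knowledge, the likelihood ratio between a nearly unstable process and a process with a latent diffusion intensity has not been determined.

We work with the following model.
Fix a $k\times k$ matrix $F=\diag(0,F_0)$, where the zero block has size $k_0\ge1$ and $F_0$ is stable.
In this paper, \emph{stable} means that all eigenvalues have positive real parts.
Fix also a $d\times k$ matrix $H$ with rows $h_1^\star,\dots,h_d^\star$, where $\star$ denotes transpose.
We suppose that $(F,H)$ is observable, that is, $\bigcap_{j\ge0}\ker HF^j=\{0\}$. Let
\begin{align*}
\cO=\{s\in\R^k;\ h_i\cdot s>0 \text{ for all } i\},\qquad \cX=\cO\cap\ker F,
\end{align*}
and suppose $\cX\neq\emptyset$. Let $a_n\to\infty$.
A $d$-dimensional counting process $Y$ without common jumps and an $\cO$-valued state $S$ satisfy
\begin{align}
Y_t&=\int_0^t a_nHS_u\,du+M_t, \label{Y}\\
dS_t&=\big(b(S_t)-a_n^{1/2}FS_t\big)dt+\sigma(S_t)\,dw_t+a_n^{-1/2}G(S_{t-})\,dM_t, \label{S}
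\end{align}
where $M$ is a local martingale and $w$ is a $k$-dimensional Wiener process.
We call $\theta=(b,\sigma,G)$ a model, and write $P_n$ for the law of $(Y_t)_{t\in[0,T]}$.

The coefficient $\sigma$ describes exogenous shocks and $G$ describes feedback.
With the factor $a_n^{-1/2}$, both contribute at order one to the quadratic variation of $S$.
We call $\theta$ a \emph{Cox model} if $G=0$.
The Cox models with $F=0$ and $H=I$ are the Markov case of the doubly stochastic Poisson model in \cite{KY,K}.
Nearly unstable Hawkes processes are obtained with $\sigma=0$, constant $G$ and affine $b$.
The block $F_0$ allows non-exponential kernels and fast latent factors.

Let $D=\diag(D_1,\dots,D_d)$ with $D_i(s)=h_i\cdot s$, $\Sigma=\sigma\sigma^\star$, $c=\Sigma+GDG^\star$,
and $R=R(\omega)=H(\ii\omega+F)^{-1}$. The \emph{local spectrum} of $\theta$ is
\begin{align}\label{spec}
f(x,\omega)=(I+RG(x))D(x)(I+RG(x))^*+R\,\Sigma(x)R^*\qquad(x\in\cX,\ \omega\ne0),
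\end{align}
where $*$ denotes the adjoint.
It is the normalized Bartlett spectrum of $Y$ at frequency $a_n^{1/2}\omega$ when the coefficients are frozen at $x$.

We prove that two models are mutually contiguous if and only if they have the same $f$.
So the separation by higher order statistics, which works in the long run, fails near criticality on the time scale of the diffusion limit.
These statistics carry a finite amount of information, however many events are observed, and we compute this amount.
We also characterize the models which are contiguous to a Cox model, and deduce a lower bound for confidence intervals.

The main step is an approximation of $P_n$ in total variation by the law of a process with an explicit intensity.
Expansions of nonlinear filters under small Gaussian noise go back to Picard \cite{Pi}.
Our leading term is the classical Kalman filter, which is also used in \cite{JL}.
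This term alone is not accurate enough for total variation.
We add a third order correction and control the remaining error by an exact Feynman--Kac identity.

Section \ref{assumption} collects the assumptions.
Section \ref{result} defines the test statistic and states the results, which are proved in Section \ref{proof}.
Section \ref{example} contains explicit examples.

\section{Assumptions}\label{assumption}

Let $\Pi=\diag(I_{k_0},0)$ and $\Pi^\perp=I-\Pi$.
The matrices $F,H$ and a probability measure $\mu$ with a Lebesgue density on $\cX$ are common to all models.
Every model is required to satisfy the following conditions.

\begin{itemize}
\item[\bf{[A]}]
$b$, $\sigma$ and $G$ are of class $C^\infty$ on $\cO$, and one of the following holds.
\begin{itemize}
\item[(i)] $\Sigma$ is positive definite on $\cO$.
\item[(ii)] $\sigma=0$, and $F+GH$ is stable on $\cO$.
\end{itemize}

\item[\bf{[B]}]
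The diffusion $X$ on $\cX$ with drift $\Pi b$, diffusion matrix $\Pi c\Pi$ and initial law $\mu$
neither explodes nor reaches the boundary of $\cX$ during $[0,T]$.

\item[\bf{[C]}]
$\Pi S_0$ has law $\mu$. Given $\Pi S_0=x$, the vector $a_n^{1/4}\Pi^\perp S_0$ has law $N(0,C(x))$,
where $C=\Pi^\perp C\Pi^\perp$ solves $FC+CF^\star=\Pi^\perp c\,\Pi^\perp$.
\end{itemize}

\begin{remark}
Equations \eqref{Y} and \eqref{S} determine the law of $(S,Y)$ until $S$ leaves every compact subset of $\cO$.
If this happens by time $T$, the observation is a cemetery point.
The proofs show that the probability of this event tends to $0$.
\end{remark}

\begin{remark}
Condition [C] says that the initial level is not known exactly, and that the fast components start in local equilibrium.
When $F=0$, it only says that $S_0$ has law $\mu$.
Kernels with power law tails are not covered by our model.
\end{remark}

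\section{Results}\label{result}

From now on, $a=a_n$ and $\ep=a_n^{-1/4}$.
We write $G_i$ for the $i$-th column of $G$, and $\partial_z$ for the derivative in the direction $z\in\R^k$.
Square brackets denote the evaluation of a symmetric matrix or tensor as a multilinear form.
Quantities which belong to a second model $\theta'$ carry a prime.
The total variation distance is $\|P-P'\|=\sup_A|P(A)-P'(A)|$.

\subsection{Approximate log-likelihood}

Under [A] (i), let $p(s)$ be the unique positive definite solution of the Riccati equation
\begin{align}\label{ric}
\Sigma=(F+GH)p+p(F+GH)^\star+pH^\star D^{-1}Hp.
\end{align}
Under [A] (ii), let $p=0$. Put
\begin{align*}
K=G+pH^\star D^{-1},\qquad \Gamma=F+KH.
\end{align*}
Observability implies that $p$ exists and that $\Gamma$ is stable (see \cite{LR}).
The function $p$ is smooth by the implicit function theorem. Equation \eqref{ric} can be written as
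\begin{align}\label{ric2}
KDK^\star=c-Fp-pF^\star.
\end{align}
Define a symmetric $3$-tensor $\kappa$ and symmetric matrices $B_i$ by the following identities in $z\in\R^k$:
\begin{align}
&B_i[z,z]=D_i^{-1}\kappa[z,z,h_i]+2z\cdot\partial_{pz}G_i-\big(z\cdot(K_i-G_i)\big)^2, \label{B1}\\
&\kappa[z,z,F^\star z]+\sum_iD_i(z\cdot K_i)B_i[z,z] \notag\\
&\qquad\qquad=(\partial_{pz}c)[z,z]+\frac13\sum_iD_i\big\{(z\cdot G_i)^3-(z\cdot K_i)^3\big\}. \label{B2}
\end{align}
Substituting \eqref{B1} in \eqref{B2} prescribes the cubic form $\kappa[z,z,\Gamma^\star z]$.
The eigenvalues of the map $\kappa\mapsto\kappa[z,z,\Gamma^\star z]$ are averages of three eigenvalues of $\Gamma$,
so the solution exists, and is unique and smooth. Let
\begin{align*}
J_i=B_i-\partial_{K_i}p.
\end{align*}
Under [A] (ii), $\kappa$, $B_i$ and $J_i$ vanish.

Consider the following recursion for a vector $m$ and a symmetric matrix $q$, with $d\nu=dY-aHm\,dt$:
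\begin{equation}\label{rec}
\begin{aligned}
dm&=(b-\ep^{-2}Fm)\,dt+\ep^2\big(K+\ep qH^\star D^{-1}\big)d\nu,\\
dq&=-\ep^{-2}\big(\Gamma q+q\Gamma^\star-\ep^{-1}\partial_{Fm}p\big)dt+\ep\sum_iJ_i\,d\nu^i.
\end{aligned}
\end{equation}
The coefficients are evaluated at $(m_{t-},q_{t-})$. For an $\cO$-valued process $m$, let
\begin{align*}
\cL_{t_0}(m)=\sum_i\int_{t_0}^T\big\{\log(h_i\cdot m_{t-})\,dY^i_t-a\,h_i\cdot m_t\,dt\big\}.
\end{align*}
Let $\hat x$ minimize $|Hx-\ep^2Y_{\ep^2}|$ over $x\in\ker F$; it is unique by observability.
Let $(\hat m,\hat q)$ solve \eqref{rec} from the value $(\hat x,0)$ at time $\ep^2$. Our statistic is
\begin{align*}
\ell_n=\cL_\ep(\hat m),
\end{align*}
with $\ell_n=0$ if the solution does not exist up to time $T$.

\subsection{Limit quantities}

Let $\theta$ and $\theta'$ be two models, and let $x\in\cX$.
Let $N$ solve $\Gamma'^\star N+N\Gamma'=H^\star D^{-1}H$, and put
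\begin{align*}
v_0(x)=\tr\big(N(K'-K)D(K'-K)^\star\big).
\end{align*}
Suppose next that $f=f'$. Then $K=K'$ on $\cX$ by Lemma \ref{factor} below.
Let $W$ be a $d$-dimensional Wiener process.
With coefficients frozen at $x$, let $(\eta,y)$ have the stationary Gaussian law of
\begin{equation}\label{OU}
\begin{aligned}
d\eta&=-F\eta\,dt+\Pi^\perp KD^{1/2}dW,\qquad \Pi\eta=0,\\
dy&=-\big(\Gamma y+y\Gamma^\star-\partial_{F\eta}(p'-p)\big)dt+\sum_i(J_i'-J_i)D_i^{1/2}dW^i.
\end{aligned}
\end{equation}
Put $\Delta=\partial_\eta(K'-K)+yH^\star D^{-1}$ and
\begin{align*}
v(x)=E\big[\tr(N\Delta D\Delta^\star)\big],\qquad \psi(x)=D^{-1/2}H\Gamma^{-1}(b'-b).
\end{align*}
Thus $v$ is obtained by solving linear matrix equations.
By \eqref{ric2}, the diffusion in [B] can be realized as $dX=\Pi b\,dt+\Pi KD^{1/2}dW$. Let
\begin{align*}
V=\int_0^Tv(X_t)\,dt,
\end{align*}
and let $\zeta$ be a standard normal variable independent of $(X_0,W)$, with distribution function $\Phi$.

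\subsection{Contiguity and separation}

\begin{theorem}\label{main}
Suppose that $\theta$ and $\theta'$ satisfy [A], [B] and [C], and that $f=f'$.

(a) $(P_n)$ and $(P_n')$ are mutually contiguous. In particular, there is no consistent test between them.

(b) Under $P_n$, we have $\log(dP_n'/dP_n)=\ell_n'-\ell_n+o_p(1)$ and
\begin{align*}
\ell_n'-\ell_n\to^d\int_0^T\psi(X_t)\cdot dW_t-\frac12\int_0^T|\psi(X_t)|^2dt+V^{1/2}\zeta-\frac V2 .
\end{align*}

(c) If $b=b'$, then $\|P_n-P_n'\|\to E[2\Phi(V^{1/2}/2)-1]$.
\end{theorem}

\begin{theorem}\label{sep}
Suppose that $\theta$ and $\theta'$ satisfy [A], [B] and [C].

(a) Under $P_n$, we have $a_n^{-1/2}(\ell_n'-\ell_n)\to^d-\frac12\int_0^Tv_0(X_t)\,dt$.
Moreover, $v_0(x)>0$ if and only if $f(x,\cdot)\ne f'(x,\cdot)$.

(b) If $f\ne f'$, then neither of $(P_n)$ and $(P_n')$ is contiguous to the other.

(c) If $f(x,\cdot)\ne f'(x,\cdot)$ for $\mu$-almost every $x$,
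then both error probabilities of the test $1_{\{\ell_n'>\ell_n\}}$ tend to $0$.
\end{theorem}

The first corollary identifies the feedback which can be mistaken for a latent process:
the spectrum has to lie strictly above the Poisson level $D$.

\begin{corollary}\label{twin}
Let $\theta$ satisfy [A], [B] and [C].

(a) There is a Cox model $\theta'$ with $(P_n')$ and $(P_n)$ mutually contiguous
if and only if, for each $x\in\cX$, there is $\delta>0$ such that
\begin{align}\label{floor}
f(x,\omega)-D(x)\ge\delta R(\omega)R(\omega)^*\quad\text{for all }\omega\ne0.
\end{align}

(b) When $F=0$ and $H=I$, this holds if and only if $GD$ is symmetric on $\cX$.
One may then take $b'=b$ and $\Sigma'=c$.
\end{corollary}

Now let $d=k=2$, $F=0$ and $H=I$, as in \cite{K}.
Take any Cox model $\theta$, so that $c=\Sigma$.
For $\rho\in(-1,1)$, let $\theta_\rho$ have the same drift, $\sigma_\rho=\Sigma_\rho^{1/2}$, and
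\begin{align*}
\Sigma_\rho=\frac{\det c}{2\tr c}\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad
G_\rho=D^{1/2}\big(D^{-1/2}(c-\Sigma_\rho)D^{-1/2}\big)^{1/2}D^{-1/2}.
\end{align*}
The exogenous shocks of $\theta_\rho$ have correlation $\rho$ at all times.
Denote its law by $P_n^\rho$, and the expectation under $P_n$ by $E_n$.

\begin{corollary}\label{ci}
Let $I_n\subset(-1,1)$ be any intervals computed from $(Y_t)_{t\in[0,T]}$, with length $|I_n|$.

(a) For every $\rho$, the model $\theta_\rho$ has the same limit intensity $X$ as $\theta$,
and $(P_n^\rho)$ and $(P_n)$ are mutually contiguous.

(b) If $\liminf_nP_n^\rho(\rho\in I_n)>0$ for every $\rho$, then $\liminf_nE_n|I_n|>0$.

(c) If $P_n^\rho(\rho\in I_n)\to1$ for every $\rho$, then $E_n|I_n|\to2$.
\end{corollary}

\begin{remark}
The shrinking intervals in \cite{K} concern the correlation of $X$, which is common to all $\theta_\rho$.
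Corollary \ref{ci} shows that reading it as a correlation of exogenous shocks is an assumption which the data cannot confirm.
This is so even when $a_n$, $b$ and $c$ are known and all event times are recorded.
\end{remark}

\section{Proof}\label{proof}

\subsection*{Preliminaries}

Fix a compact convex set $\cC\subset\cX$ and a compact convex neighborhood $\cC_1\subset\cO$ of $\cC$.
Constants $C$ may depend on these sets.
For the solution $(m,q)$ of \eqref{rec} under consideration, write
\begin{align*}
m=x+\ep\eta,\qquad x=\Pi m.
\end{align*}
Each argument below has a list of \emph{fast variables}, which contains $\eta$ and $q$.
Let $\Lambda_t$ be one plus the sum of their norms.
Let $\tau$ be the first time at which $x$ is outside the interior of $\cC$ in $\cX$, or $\Lambda\ge\ep^{-1/10}$.
We write $Z\prec\ep^j$, or $Z=O_\prec(\ep^j)$, if
\begin{align*}
\sup_{t\le\tau\wedge T}|Z_t|=o_p(\ep^{j-\gamma})\quad\text{for every }\gamma>0.
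\end{align*}
The letter $M$ always denotes $Y$ minus its compensator under the measure in use.
In every application, before $\tau$,
\begin{align}\label{slow}
Y\text{ has intensity }a\big(Hx+O(\ep\Lambda)\big),\qquad dx=O(\ep^{-1}\Lambda)\,dt+O(\ep^2)\,dM.
\end{align}
In stochastic differential equations, $\doteq$ means equality up to errors bounded by $C\ep\Lambda^3$
in the coefficients of $\ep^{-2}dt$, $\ep^{-1}dw$ and $\ep\,dM$.
These errors are bounded before $\tau$.
In such equations, the displayed coefficients are evaluated at $x$.

We use the following estimate repeatedly.
Let $Z\prec1$ be predictable and let $\ep^2\le\delta\le T$.
Then, uniformly over $t_1\le t_2\le\tau\wedge T$ with $t_2-t_1\le\delta$,
\begin{align}\label{osc}
\Big|\int_{t_1}^{t_2}Z\,dw\Big|+\Big|\ep^2\int_{t_1}^{t_2}Z\,dM\Big|\prec\delta^{1/2}.
\end{align}
Indeed, truncate $Z$ at $\ep^{-\gamma}$.
By the Burkholder--Rosenthal inequality, the $2l$-th moment of the maximum over one window is at most
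$C\ep^{-2l\gamma}(\delta^l+\delta\ep^{4l-4})\le C\ep^{-2l\gamma}\delta^l$.
Now sum over $O(1/\delta)$ windows and take $l$ large.

\begin{lemma}\label{stab}
Let $A$ be a smooth function on $\cX$ whose values are stable matrices, and let $j\ge0$.
Suppose that, after a deterministic time $t_0$,
\begin{align*}
d\xi=\ep^{-2}(-A(x)\xi+Z^0)\,dt+\ep^{-1}Z^1dw+\ep Z^2dM
\end{align*}
with predictable $Z^0,Z^1,Z^2\prec\ep^j$. Then, for $t_0\le t\le\tau\wedge T$,
\begin{align*}
|\xi_t|\le Ce^{-(t-t_0)/(C\ep^2)}|\xi_{t_0}|+O_\prec(\ep^j).
\end{align*}
\end{lemma}

\begin{proof}
Choose $l\ge1$ such that $\|e^{-lA(x)}\|\le1/4$ on $\cC$, and divide time into windows of length $l\ep^2$.
By \eqref{slow} and \eqref{osc}, the largest oscillation of $x$ in a window is $o_p(1)$.
By Gronwall's inequality, with probability tending to one, the propagator of $-\ep^{-2}A(x_t)$
is bounded within each window and has norm at most $1/2$ across each complete window.
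The integral of the other terms has oscillation $O_\prec(\ep^j)$, uniformly over the windows.
By Gronwall's inequality again, its contribution to $\xi$ in one window is $O_\prec(\ep^j)$.
Summing a geometric series gives the claim.
\end{proof}

\begin{lemma}\label{avg}
Suppose that $\Lambda\prec1$, and that a vector $\xi$ of fast variables satisfies, after $t_0$,
\begin{align*}
d\xi\doteq-\ep^{-2}A(x)\xi\,dt+\ep^{-1}A_1(x)\,dw+\ep A_2(x)\,dM,
\end{align*}
where the coefficients are smooth and $A$ is stable.
Let $\gamma_x=N(0,C_\xi)$, where $AC_\xi+C_\xi A^\star=A_1A_1^\star+A_2DA_2^\star$.
If $g(x,\xi)$ is a polynomial in $\xi$ with smooth coefficients, then
\begin{align*}
\int_{t_0}^\cdot\big\{g(x_t,\xi_t)-\gamma_{x_t}(g(x_t,\cdot))\big\}dt\prec\ep.
\end{align*}
\end{lemma}

\begin{proof}
This is the usual Poisson equation argument. Let
$\mathcal{D}_x=-(A\xi)\cdot\nabla+\frac12\tr\{(A_1A_1^\star+A_2DA_2^\star)\nabla^2\}$.
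It acts on polynomials of bounded degree modulo constants.
It is triangular with respect to the degree, and its eigenvalues are minus nonempty sums of eigenvalues of $A$.
Hence it is invertible, and $\mathcal{D}_x\tilde g=g-\gamma_x(g)$ for a polynomial $\tilde g$ with smooth coefficients.
The jumps of $\xi$ and $x$ are $O_\prec(\ep)$ and $O(\ep^2)$. By It\^o's formula and \eqref{slow},
\begin{align*}
d\big(\ep^2\tilde g(x,\xi)\big)=\big(\mathcal{D}_x\tilde g+O_\prec(\ep)\big)dt+O_\prec(\ep)\,dw+O_\prec(\ep^3)\,dM.
\end{align*}
The claim follows from \eqref{osc}.
\end{proof}

For weak convergence, we use Theorem 7.4.1 in \cite{EK}.
It states that a semimartingale converges in law to a diffusion with Lipschitz coefficients if
its initial law converges, its jumps are bounded by constants tending to $0$,
and its drift and bracket differ by $o_p(1)$, uniformly in time, from those of the diffusion evaluated along its own path.
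We check these conditions up to $\tau$.
After $\tau$, we continue the process by a diffusion with Lipschitz coefficients which agree with the given ones on $\cC$.
When $\Lambda\prec1$, the convergence of $x$ to $X$ gives
\begin{align}\label{exit}
\limsup_nP(\tau\le T)\le P\big(X_t\notin\operatorname{int}\cC\text{ for some }t\le T\big).
\end{align}
By [B], the right-hand side tends to $0$ as $\cC\uparrow\cX$.
Therefore it is enough to prove the limit statements on $\{\tau>T\}$.

\subsection*{Proof of Theorem \ref{main}}

First, we express the spectrum by $K$. The argument is the classical uniqueness of the minimum phase factor.

\begin{lemma}\label{factor}
For $x\in\cX$, $f(x,\cdot)=f'(x,\cdot)$ if and only if $K(x)=K'(x)$.
\end{lemma}

\begin{proof}
For every symmetric matrix $Z$, we have
\begin{align}\label{res}
R(FZ+ZF^\star)R^*=HZR^*+RZH^\star.
\end{align}
Together with \eqref{ric2}, this gives $f=(I+RK)D(I+RK)^*$, which proves one direction.
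Conversely, suppose $f(x,\cdot)=f'(x,\cdot)$. For $z\in\mathbb{C}$, put
\begin{align*}
\Theta(z)=\big(I+H(z+F)^{-1}K'\big)^{-1}\big(I+H(z+F)^{-1}K\big)=I+H(z+\Gamma')^{-1}(K-K').
\end{align*}
The inverse of $\Theta$ has the same form with the two models exchanged.
So neither has a pole in $\operatorname{Re}z\ge0$.
Equality of the spectra gives the rational identity $\Theta(z)D=D(\Theta(-z)^\star)^{-1}$.
Hence $\Theta$ has no pole at all, and $\Theta=I$.
Since $(\Gamma',H)$ is observable, $K=K'$.
\end{proof}

Next, we approximate $P_n$.
Let $x_0$ have law $\mu$, and given $x_0$, let $\eta_0$ have law $N(0,C_\eta(x_0))$,
where $C_\eta=\Pi^\perp C_\eta\Pi^\perp$ solves $FC_\eta+C_\eta F^\star=\Pi^\perp KDK^\star\Pi^\perp$.
By \eqref{ric2}, the matrix in [C] is
\begin{align}\label{init}
C(x)=C_\eta(x)+\Pi^\perp p(x)\Pi^\perp.
\end{align}
Let $(m,q)$ solve \eqref{rec} from $m_0=x_0+\ep\eta_0$ and $q_0=0$.
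Let $\bar Q_n$ be the law of $(m_0,Y)$ when $Y$ has intensity $aHm_{t-}$, with the same cemetery convention as before.
Let $Q_n$ be its $Y$-marginal.

\begin{proposition}\label{tv}
$\|P_n-Q_n\|\to0$.
\end{proposition}

Under [A] (ii), we have $q=0$ and \eqref{rec} coincides with \eqref{S}, so $P_n=Q_n$.
We therefore assume [A] (i) until the end of the proof of the proposition.

In \eqref{Y} and \eqref{S}, we replace $b$, $Fs$, $\sigma$ and $G$ by smooth compactly supported functions on $\R^k$,
and $Hs$ by a smooth bounded function $\lambda(s)$ whose components are bounded away from $0$.
Nothing is changed on $\cC_1$, and \eqref{rec} is not changed.
Between the events, $S$ is a diffusion with generator
\begin{align*}
\cA=(b-\ep^{-2}Fs-\ep^{-2}G\lambda)\cdot\nabla+\tfrac12\tr(\Sigma\nabla^2).
\end{align*}
An event of type $i$ moves $S$ by the map $j_i(s)=s+\ep^2G_i(s)$, which is a diffeomorphism for small $\ep$.

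We introduce a candidate for the conditional density of $S$.
Let $\phi_Z$ be the density of $N(0,Z)$.
Let $\chi$ be a smooth odd function with compact support such that $|\chi|\le1/2$, and $\chi(t)=t$ for $|t|\le1/4$.
With $u=(s-m)/\ep$ and $Z=p(m)+\ep q$, put
\begin{align*}
\pi_{m,q}(s)=\ep^{-k}\phi_Z(u)\Big\{1+\chi\Big(-\frac{\ep\,\kappa(m)[\nabla,\nabla,\nabla]\phi_Z(u)}{6\phi_Z(u)}\Big)\Big\}.
\end{align*}
The argument of $\chi$ is an odd cubic polynomial in $u$, so $\pi=\pi_{m,q}$ is a positive probability density.
We write $\pi(g)=\int g\pi\,ds$.
Let $\dot\pi$ be the time derivative of $\pi$ when $(m,q)$ follows \eqref{rec} between the events,
and let $\pi^i$ be the density just after an event of type $i$. Define
\begin{gather*}
r_0=\frac{\dot\pi-\cA^*\pi}{\pi},\qquad
r_i=\log\frac{(h_i\cdot m)\,(\pi^i\circ j_i)\det\nabla j_i}{\lambda_i\,\pi}\quad(1\le i\le d),\\
r=r_0+a\sum_{i=1}^d\big(\lambda_ie^{r_i}-h_i\cdot m\big),
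\end{gather*}
where $\cA^*$ is the formal adjoint. A change of variables gives
\begin{align}\label{cv}
(h_i\cdot m)\,\pi^i(g)=\pi(\lambda_ie^{r_i}\,g\circ j_i).
\end{align}
Taking $g=1$, we see that $\pi(r)=0$.

\begin{lemma}\label{expand}
There is a polynomial $\bar r(x;\eta,q,u)$ in $(\eta,q,u)$, with coefficients smooth in $x$, such that
\begin{align*}
|r_i|\le C\ep^3\Lambda^C\ \ (1\le i\le d),\qquad |r-\bar r|\le C\ep\Lambda^C
\end{align*}
whenever $x\in\cC$ and $\Lambda=1+|\eta|+|q|+|u|\le\ep^{-1/10}$. Moreover, for all $(x,\eta,q)$,
\begin{align}\label{center}
\int\bar r(x;\eta,q,u)\,\phi_{p(x)}(u)\,du=0.
\end{align}
\end{lemma}

\begin{proof}
In the stated region, the cutoffs are inactive for small $\ep$.
Consider the products of $\ep$ with the monomials in $(\eta,q,u)$ of degree $0$ to $3$. They are $O(\ep^{7/10})$.
An event changes each of $u$ and $Z$ by $\ep$ times a smooth function of $x$ and these products.
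Hence $r_i$ $(i\ge1)$ is a smooth function of $x$ and these products, and vanishes when they vanish.
Likewise, $\ep^4r$ is a polynomial in $(\eta,q,u)$ whose coefficients are smooth functions of $x$ and these products.
By Taylor's formula, $r_i$ and $\ep^4r$ have expansions in powers of $\ep$ to every order $l$,
with polynomial coefficients and remainder $O(\ep^l\Lambda^C)$.
It remains to show that the terms of order less than $\ep^3$ in $r_i$, and those of negative order in $r$, vanish.

Fix $(x,\eta,q)$ and $z\in\R^k$, and let $g(s)=\exp(z\cdot(s-m)/\ep)$.
The function $g$ is held fixed when the parameters of $\pi$ vary.
All integrands below have Gaussian tails in $u$.
Hence the complement of the stated region, and the cutoffs, contribute $O(\ep^l)$ for every $l$,
also after differentiation in the parameters.
Up to such errors, for $(\tilde m,\tilde q)$ within one jump of $(m,q)$,
\begin{align}\label{lap}
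\log\pi_{\tilde m,\tilde q}(g)=\frac{z\cdot(\tilde m-m)}{\ep}+\frac12\big(p(\tilde m)+\ep\tilde q\big)[z,z]
+\log\Big(1+\frac\ep6\kappa(\tilde m)[z,z,z]\Big).
\end{align}
In the rest of this proof, coefficients are evaluated at $m$ unless otherwise indicated.
Under the tilted density $g\pi/\pi(g)$, the vector $u$ has bounded moments and mean
\begin{align}\label{mean}
pz+\ep\big(qz+\tfrac12\kappa[z,z,\cdot\,]\big)+O(\ep^2).
\end{align}

We first treat $r_i$.
An event of type $i$ adds $\ep^2(K_i+\ep qh_i/D_i)$ to $m$ and $\ep J_i$ to $q$. So \eqref{lap} gives
\begin{align}\label{jump}
\delta_i:=\log\frac{\pi^i(g)}{\pi(g)}=\ep\,z\cdot K_i+\ep^2\Big(\frac{q[z,h_i]}{D_i}+\frac12B_i[z,z]\Big)+O(\ep^3).
\end{align}
On the other hand,
\begin{align*}
\lambda_i\,g\circ j_i=D_i\,g\,e^{\ep z\cdot G_i}\Big(1+\ep\frac{h_i\cdot u}{D_i}+\ep^2z\cdot\partial_uG_i+O(\ep^3\Lambda^C)\Big).
\end{align*}
Using \eqref{mean} and $h_i\cdot pz/D_i=z\cdot(K_i-G_i)$, we obtain
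\begin{align*}
\log\frac{\pi(\lambda_i\,g\circ j_i)}{D_i\pi(g)}=\ep\,z\cdot K_i
+\ep^2\Big(&\frac{q[z,h_i]}{D_i}+\frac{\kappa[z,z,h_i]}{2D_i}+z\cdot\partial_{pz}G_i\\
&-\frac12\big(z\cdot(K_i-G_i)\big)^2\Big)+O(\ep^3).
\end{align*}
By \eqref{B1}, this is $\delta_i+O(\ep^3)$. Thus \eqref{cv} yields
$\pi(\lambda_i(e^{r_i}-1)g\circ j_i)=O(\ep^3)$.
If $\ep^l\varpi(u)$ is the first nonzero term in the expansion of $r_i$, then the left-hand side equals
\begin{align*}
\ep^lD_i(x)\int\varpi(u)e^{z\cdot u}\phi_{p(x)}(u)\,du+o(\ep^l).
\end{align*}
The integral cannot vanish for all $z$. Hence $l\ge3$.

We now treat $r$.
Let $\mathcal{G}$ be the generator of $(m,q)$ under $\bar Q_n$, and let $\mathcal{S}$ be that of $S$:
\begin{align*}
\mathcal{G}\pi(g)=\dot\pi(g)+a\sum_iD_i\big(\pi^i(g)-\pi(g)\big),\qquad
\mathcal{S}g=\cA g+a\sum_i\lambda_i(g\circ j_i-g).
\end{align*}
By \eqref{cv},
\begin{align}\label{weak}
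\pi(rg)=\mathcal{G}\pi(g)-\pi(\mathcal{S}g)-a\sum_i\pi\big(\lambda_i(e^{r_i}-1)(g\circ j_i-g)\big).
\end{align}
The last term is $O(a\,\ep^3\ep)=O(1)$.
Under $\bar Q_n$, $\nu$ is a local martingale.
By \eqref{lap} and $Fm=\ep F\eta$, the $dt$ terms displayed in \eqref{rec} contribute
\begin{align*}
-\ep^{-2}z\cdot F\eta+\ep^{-1}(z\cdot b-z\cdot\Gamma qz)+O(1)
\end{align*}
to $\mathcal{G}\pi(g)/\pi(g)$; the two terms with $\partial_{F\eta}p$ cancel.
The compensated jumps contribute $a\sum_iD_i(e^{\delta_i}-1-\delta_i)+O(1)$,
because \eqref{lap} differs from its linearization by $O(\ep^4)$ over one jump.
Using \eqref{jump} and $\Gamma=F+KH$, we get
\begin{align*}
\frac{\mathcal{G}\pi(g)}{\pi(g)}
&=\ep^{-2}\Big\{\frac12KDK^\star[z,z]-z\cdot F\eta\Big\}+\ep^{-1}\{z\cdot b-z\cdot Fqz\}\\
&\quad+\ep^{-1}\sum_iD_i\Big\{\frac12(z\cdot K_i)B_i[z,z]+\frac16(z\cdot K_i)^3\Big\}+O(1).
\end{align*}
Next,
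\begin{align*}
\frac{\mathcal{S}g}{g}&=\ep^{-2}\Big\{\frac12c[z,z]-z\cdot F(\eta+u)\Big\}\\
&\quad+\ep^{-1}\Big\{z\cdot b+\frac12(\partial_uc)[z,z]+\frac16\sum_iD_i(z\cdot G_i)^3\Big\}+O(\Lambda^C),
\end{align*}
and \eqref{mean} gives
\begin{align*}
\frac{\pi(\mathcal{S}g)}{\pi(g)}
&=\ep^{-2}\Big\{\frac12c[z,z]-z\cdot Fpz-z\cdot F\eta\Big\}+\ep^{-1}\{z\cdot b-z\cdot Fqz\}\\
&\quad+\ep^{-1}\Big\{\frac12(\partial_{pz}c)[z,z]-\frac12\kappa[z,z,F^\star z]+\frac16\sum_iD_i(z\cdot G_i)^3\Big\}+O(1).
\end{align*}
The terms of order $\ep^{-2}$ agree by \eqref{ric2}, and those of order $\ep^{-1}$ agree by \eqref{B2}.
So \eqref{weak} gives $\pi(rg)=O(1)$ for every $z$.
As before, the terms of negative order in $r$ vanish.
Let $\bar r$ be the term of order zero. Then \eqref{center} follows from $\pi(r)=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{tv}]
\emph{Step 1: the initial law.}
Draw $m_0$ as above, and then draw $S_0$ from $\pi_{m_0,0}$.
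On the event $\{m_0\notin\cO\}$, whose probability tends to $0$, put $S_0=m_0$.
Let $U=(S-m)/\ep$.
The conditional law of $U_0$ converges to $N(0,p(x_0))$ in total variation.
After replacing it by this limit, $(x_0,\Pi U_0,\eta_0+\Pi^\perp U_0)$ has a Lebesgue density which does not depend on $n$.
Replacing the first coordinate by $\Pi S_0=x_0+\ep\Pi U_0$ changes this law by $o(1)$, by continuity of translations in $L^1$.
In view of \eqref{init}, the law of $S_0$ is within $o(1)$ of the law in [C].

Let $\bar P_n$ be the joint law of $(m_0,S,w,Y)$ with this initial law and the modified coefficients.
We take $(U,\eta,q)$ as the fast variables. Before $\tau$, $S=x+\ep(\eta+U)$ lies in $\cC_1$.
So the $Y$-marginal of $\bar P_n$ is within $\bar P_n(\tau\le T)+o(1)$ of $P_n$.

\emph{Step 2: an exact identity.}
Let $P^0$ be the measure under which $(m_0,S_0)$ has the same law, $w$ is a Wiener process,
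the $Y^i$ are unit Poisson processes, and all of these are independent.
Here $S$ follows the diffusion with generator $\cA$ between the events, and the maps $j_i$ at the events. Then
\begin{align*}
\frac{d\bar P_n}{dP^0}=Z^P:=\exp\sum_i\int_0^T\big\{\log(a\lambda_i(S_{t-}))\,dY^i_t-(a\lambda_i(S_t)-1)\,dt\big\}.
\end{align*}
Let $\mathcal{E}\supset\{\tau>T\}$ be the event that $x\in\cC$ and $|\eta|+|q|\le\ep^{-1/10}$ on $[0,T]$.
It depends only on $(m_0,Y)$.
On $\mathcal{E}$, the density $Z^Q$ of $\bar Q_n$ is given by the same formula with $h_i\cdot m$ in place of $\lambda_i(S)$.
Evaluating $r$ and $r_i$ at the left limits of $(m,q,S)$, put
\begin{align*}
\cR_t=\int_0^tr\,dt'+\sum_{i=1}^d\int_0^tr_i\,dM^i-a\sum_{i=1}^d\int_0^t\lambda_i(e^{r_i}-1-r_i)\,dt'.
\end{align*}
Write $\pi_t=\pi_{m_t,q_t}$. By the definitions, $Z^Pe^{\cR_T}=Z^Q\mathcal{W}_T$ on $\mathcal{E}$, where
\begin{align*}
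\mathcal{W}_t=\exp\Big(\int_0^tr_0\,dt'\Big)\prod_{(t',i)}\frac{\pi_{t'}(S_{t'})\det\nabla j_i(S_{t'-})}{\pi_{t'-}(S_{t'-})},
\end{align*}
and the product runs over the times $t'\le t$ and the types $i$ of the events.

We claim that, on $\mathcal{E}$,
\begin{align}\label{FK}
E^0[\mathcal{W}_tg(S_t)\,|\,m_0,Y]=\pi_t(g)\quad\text{for all measurable }g\ge0.
\end{align}
This holds at $t=0$, and is preserved at each event by a change of variables.
Consider an interval $(t_1,t_2)$ without events and $g\in C_c^\infty$.
For the diffusion with generator $\cA$, let $g_t(s)=E_{t,s}[g(S_{t_2})\exp\int_t^{t_2}r_0\,dt']$.
This diffusion does not move outside a fixed compact set.
Hence $g_t$ is smooth and compactly supported, and it solves $\partial_tg_t+\cA g_t+r_0g_t=0$.
By the definition of $r_0$, $\pi_t(g_t)$ is constant in $t$.
This and the Markov property prove \eqref{FK}.

Taking $g=1$, we obtain, for every event $A$ depending on $(m_0,Y)$,
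\begin{align}\label{ident}
\bar Q_n(A\cap\mathcal{E})=E_{\bar P_n}\big[e^{\cR_T}1_{A\cap\mathcal{E}}\big].
\end{align}

\emph{Step 3: $\cR$ is negligible.}
Under $\bar P_n$, we have $d\nu=dM+\ep^{-3}HU\,dt$ before $\tau$. So \eqref{slow} holds, and
\begin{equation}\label{fast}
\begin{aligned}
dU&\doteq-\ep^{-2}\Gamma U\,dt+\ep^{-1}\sigma\,dw-\ep\,pH^\star D^{-1}dM,\\
d\eta&\doteq-\ep^{-2}F\eta\,dt+\ep\,\Pi^\perp K\,d\nu,\\
dq&\doteq-\ep^{-2}(\Gamma q+q\Gamma^\star-\partial_{F\eta}p)\,dt+\ep\sum_iJ_i\,d\nu^i.
\end{aligned}
\end{equation}
The drift matrix of this linear system is block triangular.
It is stable because $\eta$ lies in the range of $\Pi^\perp$.
Lemma \ref{stab} with $j=0$ gives $\Lambda\prec1$.
The drift and bracket of $\Pi S$ are then those of $X$ up to $O_\prec(\ep)$, and $\Pi S-x\prec\ep$. So \eqref{exit} holds.

We identify the Gaussian law in Lemma \ref{avg}. With $\xi=(\eta,q)$, the frozen system has the form
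\begin{align*}
dU&=-\Gamma U\,dt+\sigma\,dw-pH^\star D^{-1/2}dW,\\
d\xi&=-A\xi\,dt+A_2(HU\,dt+D^{1/2}dW).
\end{align*}
By \eqref{ric}, $\Gamma p+p\Gamma^\star=\Sigma+pH^\star D^{-1}Hp$, so the stationary covariance of $U$ is $p$.
The cross covariance $C_1=E[U\xi^\star]$ solves
\begin{align*}
\Gamma C_1+C_1A^\star=pH^\star A_2^\star-pH^\star A_2^\star=0.
\end{align*}
Hence $C_1=0$, and $U$ is independent of $(\eta,q)$ under this law.
By \eqref{center}, $\bar r$ has mean zero.
Lemmas \ref{avg} and \ref{expand} give $\int_0^\cdot r\,dt\prec\ep$.
Since $r_i\prec\ep^3$, the other two terms of $\cR$ are $O_\prec(\ep)$ and $O_\prec(\ep^2)$. Thus $\cR\prec\ep$.

By \eqref{ident}, uniformly in $A$,
\begin{align*}
\bar Q_n(A)\ge E_{\bar P_n}\big[e^{\cR_T}1_{A\cap\{\tau>T\}}\big]\ge\bar P_n(A)-\bar P_n(\tau\le T)-o(1).
\end{align*}
Together with Step 1, this gives $\|P_n-Q_n\|\le2\bar P_n(\tau\le T)+o(1)$.
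Now use \eqref{exit} and let $\cC\uparrow\cX$.
\end{proof}

From now on, we work under $\bar Q_n$, and either case of [A] is allowed.
Here $\nu=M$, and the last two equations of \eqref{fast} hold.
Hence $(\eta,q)\prec1$, and $x$ converges in law to $X$.
If a process $m^\circ$ satisfies $m^\circ-m=\ep^je$ after $t_0$, with $e\prec1$ and $j\ge1$,
then expanding the logarithm and using \eqref{osc} gives, on $\{\tau>T\}$,
\begin{equation}\label{taylor}
\begin{aligned}
\cL_{t_0}(m^\circ)-\cL_{t_0}(m)&=\ep^j\int_{t_0}^T(D(x)^{-1}He)\cdot dM\\
&\quad-\frac{\ep^{2j-4}}2\int_{t_0}^T|D(x)^{-1/2}He|^2dt+O_\prec(\ep^{j-1}+\ep^{2j-3}).
\end{aligned}
\end{equation}

The next lemma shows that the unobserved initial value $m_0$ is forgotten.

\begin{lemma}\label{forget}
Under $\bar Q_n$, $\hat x-m_{\ep^2}\prec\ep$ and $\ell_n=\cL_\ep(m)+o_p(1)$.
\end{lemma}

\begin{proof}
By \eqref{osc}, $\ep^2Y_{\ep^2}=\ep^{-2}\int_0^{\ep^2}Hm\,dt+\ep^2M_{\ep^2}=Hx_{\ep^2}+O_\prec(\ep)$.
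This gives the first claim.
From time $\ep^2$ on, add $\alpha=(\hat m-m)/\ep$ and $\hat y=\hat q-q$ to the fast variables.
Subtracting the two copies of \eqref{rec}, we find
\begin{align*}
d\alpha&\doteq-\ep^{-2}\Gamma\alpha\,dt,\\
d\hat y&\doteq-\ep^{-2}\Big(\Gamma\hat y+\hat y\Gamma^\star-\partial_{F\alpha}p+\sum_i(h_i\cdot\alpha)J_i\Big)dt.
\end{align*}
Here the errors have the sharper bound $C\ep\Lambda^2(|\alpha|+|\hat y|)$.
We apply Lemma \ref{stab} three times, with $j=0,1,2$.
This gives $(\alpha,\hat y)\prec1$ after time $\ep^2$, then $(\alpha,\hat y)\prec\ep$ after time $\ep/2$,
and then $(\alpha,\hat y)\prec\ep^2$ after time $\ep$.
The second claim follows from \eqref{taylor} with $j=3$.
\end{proof}

Now suppose $f=f'$.
By Lemma \ref{factor}, $K=K'$ and $\Gamma=\Gamma'$ on $\cX$.
In particular, $m_0$ has the same law under $\bar Q_n$ and $\bar Q_n'$.
Let $(m',q')$ solve the recursion of $\theta'$ from $(m_0,0)$. Define $\tilde e$ by
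\begin{align*}
m'-m=\ep^2e,\qquad e=\big(\Gamma^{-1}(b'-b)\big)(x)+\tilde e.
\end{align*}
Take $\eta$, $q$, $y=q'-q$ and $\tilde e$ as the fast variables. On $\{\tau>T\}$,
\begin{align*}
L_n:=\log\frac{d\bar Q_n'}{d\bar Q_n}=\cL_0(m')-\cL_0(m).
\end{align*}
We have $d\nu'=dM-\ep^{-2}He\,dt$ and $K'(m')-K(m)=\ep\,\partial_\eta(K'-K)(x)+O(\ep^2\Lambda^2)$.
Also, a smooth function of $x$ has differential $O(1)dt+O(\ep^2)dM$ under $\bar Q_n$.
Therefore
\begin{align*}
dy&\doteq-\ep^{-2}\big(\Gamma y+y\Gamma^\star-\partial_{F\eta}(p'-p)\big)dt+\ep\sum_i(J_i'-J_i)\,dM^i,\\
d\tilde e&\doteq-\ep^{-2}\Gamma\tilde e\,dt+\ep\,\Delta\,dM,
\end{align*}
where $\Delta$ is the function of $(x,\eta,y)$ defined after \eqref{OU}.
Lemma \ref{stab} gives first $y\prec1$ and then $\tilde e\prec1$.

For a smooth matrix function $Z(x)$, apply It\^o's formula to $\ep^2Z\Gamma^{-1}\tilde e$ and to $\ep^2\tilde e^\star N\tilde e$,
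as in the proof of Lemma \ref{avg}. We obtain
\begin{align*}
\int_0^\cdot Z(x)\tilde e\,dt\prec\ep,\qquad
\int_0^\cdot\big\{|D^{-1/2}H\tilde e|^2-\tr(N\Delta D\Delta^\star)\big\}dt\prec\ep.
\end{align*}
By Lemma \ref{avg} for $(\eta,y)$, the trace can be replaced by $v(x)$. Put
\begin{align*}
W^n=\ep^2\int_0^\cdot D(x)^{-1/2}dM,\qquad \tilde L^n=\int_0^\cdot(D^{-1/2}H\tilde e)\cdot dW^n.
\end{align*}
Up to $O_\prec(\ep)$, we have
\begin{gather*}
\langle W^n\rangle_t=tI,\qquad\langle\tilde L^n,W^n\rangle=0,\qquad\langle\tilde L^n\rangle=\int_0^\cdot v(x)\,dt,\\
x=x_0+\int_0^\cdot\Pi b(x)\,dt+\int_0^\cdot\Pi KD^{1/2}(x)\,dW^n,
\end{gather*}
and, by \eqref{taylor} with $j=2$,
\begin{align*}
L_n=\int_0^T\psi(x)\cdot dW^n+\tilde L^n_T-\frac12\int_0^T\big(|\psi|^2+v\big)(x)\,dt.
\end{align*}
Up to $\tau$, all jumps are $O(\ep)$.
The function $v^{1/2}$ is locally Lipschitz because $v$ is smooth and nonnegative.
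Hence $(x,W^n,\int\psi\cdot dW^n,\tilde L^n)$ converges in law to $(X,W,\int\psi\cdot dW,\int v^{1/2}d\tilde W)$,
where $\tilde W$ is an independent Wiener process.
So $L_n$ converges in law to the variable in (b).

This limit is finite almost surely.
By Le Cam's first lemma (Lemma 6.4 in \cite{vdV}), $(\bar Q_n)$ is contiguous to $(\bar Q_n')$.
Exchanging the models gives the converse.
Contiguity passes to the marginals, and Proposition \ref{tv} proves (a).

By \eqref{osc}, the interval $[0,\ep]$ contributes $O_\prec(\ep^{1/2})$ to $L_n$.
Lemma \ref{forget} for both models and contiguity therefore give
$L_n=\hat L_n+o_p(1)$ under both $\bar Q_n$ and $\bar Q_n'$, where $\hat L_n=\ell_n'-\ell_n$.
Consequently, for each $l>0$, the measures $1_{\{|\hat L_n|\le l\}}\bar Q_n'$ and
$1_{\{|\hat L_n|\le l\}}e^{\hat L_n}\bar Q_n$ differ by $o(1)$ in total variation.
Since $\hat L_n$ is a function of $Y$, we may take marginals and use Proposition \ref{tv}. This gives
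\begin{align*}
E_n\Big[\Big|\frac{dP_n'}{dP_n}-e^{\hat L_n}\Big|1_{\{|\hat L_n|\le l\}}\Big]\to0.
\end{align*}
As $\hat L_n$ is tight, (b) follows.
Finally, $\|P_n-P_n'\|=E_n[(1-dP_n'/dP_n)^+]$.
So (c) follows from (b) by a Gaussian integration. \qed

\subsection*{Proof of Theorem \ref{sep}}

By Proposition \ref{tv}, we may work under $\bar Q_n$.
From time $\ep^2$ on, add $\alpha=(\hat m'-m)/\ep$ and $\hat q'$ to the fast variables $\eta$ and $q$.
By Lemma \ref{forget}, $\alpha_{\ep^2}\prec1$. We have
\begin{align*}
d\alpha&\doteq-\ep^{-2}\Gamma'\alpha\,dt+\ep(K'-K)\,dM,\\
d\hat q'&\doteq-\ep^{-2}\Big(\Gamma'\hat q'+\hat q'\Gamma'^\star-\partial_{F(\eta+\alpha)}p'+\sum_i(h_i\cdot\alpha)J_i'\Big)dt
+\ep\sum_iJ_i'\,dM^i.
\end{align*}
Lemma \ref{stab} gives $\Lambda\prec1$.
By Lemma \ref{forget}, \eqref{taylor} with $j=1$, and Lemma \ref{avg},
\begin{align*}
\ep^2(\ell_n'-\ell_n)=-\frac12\int_\ep^T|D^{-1/2}H\alpha|^2dt+o_p(1)=-\frac12\int_0^Tv_0(x_t)\,dt+o_p(1).
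\end{align*}
This proves the convergence in (a).
Since $(\Gamma',H)$ is observable, $N$ is positive definite.
So $v_0(x)>0$ exactly when $K(x)\ne K'(x)$, and Lemma \ref{factor} completes the proof of (a).

The matrix $\Pi KH=\Pi\Gamma$ has rank $k_0$.
Hence $X$ is an elliptic diffusion on the convex set $\cX$,
and it visits each nonempty open subset before $T$ with positive probability.
If $f\ne f'$, then (a) provides $\delta>0$ such that the events $A_n=\{\ep^2(\ell_n'-\ell_n)<-\delta\}$
satisfy $\liminf_nP_n(A_n)>0$.
By (a) with the models exchanged, $P_n'(A_n)\to0$. This and symmetry prove (b).

Under the condition of (c), $v_0(X_0)>0$ almost surely, so the limit in (a) is strictly negative.
The same holds with the models exchanged. \qed

\subsection*{Proof of Corollaries \ref{twin} and \ref{ci}}

Since $F$ is not stable, a Cox model satisfies [A] (i), and $f'-D=R\Sigma'R^*$ with $\Sigma'>0$.
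By Theorem \ref{sep} (b), condition \eqref{floor} is necessary.

For sufficiency, we use the Kalman--Yakubovich--Popov lemma in the following form.
Let $(F,H)$ be observable and let $\mathsf M$ be real and symmetric.
If $(R,\ I)\,\mathsf M\,(R,\ I)^*\ge0$ for all $\omega\ne0$, then there is a real symmetric $Z$ with
\begin{align*}
\mathsf M+\begin{pmatrix}-FZ-ZF^\star&ZH^\star\\ HZ&0\end{pmatrix}\ge0.
\end{align*}
See \cite{Ra}. The eigenvalue $0$ of $F$ is removed by the usual feedback substitution, which preserves both conditions.
By \eqref{floor}, the lemma applies to
\begin{align*}
\mathsf M=\begin{pmatrix}c-\delta I&GD\\ DG^\star&0\end{pmatrix}.
\end{align*}
The zero diagonal block forces $GD=-ZH^\star$, and we get $\Sigma':=c-FZ-ZF^\star\ge\delta I$.
By \eqref{res}, $R\Sigma'R^*=f-D$.

The linear map $\Sigma'\mapsto R\Sigma'R^*$ does not depend on $x$, and $f(x,\cdot)-D(x)$ is a smooth function of $x$ with values in its range.
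So a positive definite solution at one point extends to a smooth one near that point.
A partition of unity gives a smooth positive definite $\Sigma'$ on $\cO$ which solves the equation on $\cX$.
The model $(b,\Sigma'^{1/2},0)$, started as in [C], has spectrum $f$.
By Lemma \ref{factor} and \eqref{ric2}, it has the same diffusion $X$, so it satisfies [B].
Theorem \ref{main} proves Corollary \ref{twin} (a).

When $F=0$ and $H=I$, we have $c>0$ and
\begin{align}\label{simple}
f=D+\frac{GD-DG^\star}{\ii\omega}+\frac c{\omega^2}.
\end{align}
The middle term is Hermitian with trace zero.
If it is nonzero, it has a negative eigenvalue which dominates the last term for large $\omega$.
This proves Corollary \ref{twin} (b).

In Corollary \ref{ci}, the smallest eigenvalue of $c$ exceeds $\det c/\tr c$.
Hence $0<\Sigma_\rho<c$, and $G_\rho$ is smooth.
Moreover, $G_\rho D$ is symmetric and $\Sigma_\rho+G_\rho DG_\rho^\star=c$.
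So (a) follows from \eqref{simple} and Theorem \ref{main}.
By Fubini's theorem, as in Pratt \cite{Pr},
\begin{align*}
E_n|I_n|=\int_{-1}^1P_n(\rho\in I_n)\,d\rho.
\end{align*}
By contiguity, the integrand has a positive lower limit in case (b), and tends to $1$ in case (c).
Fatou's lemma gives both claims. \qed

\section{Examples}\label{example}

First, let $d=k=1$, $F=0$ and $H=1$. Then $K=(c/x)^{1/2}$, and $f=f'$ means $c=c'$.
In \eqref{OU}, $\eta=0$ and $E[y^2]=(J'-J)^2x/(4K)$. Since $N=1/(2Kx)$, we obtain
\begin{align}\label{one}
v=\frac{(J'-J)^2}{8c},\qquad
J=\frac{p\,\partial_xc}{xK}+\frac{G^3-K^3}{3K}-K\partial_xp,\qquad p=x(K-G),
\end{align}
where $\partial_x$ is the ordinary derivative.

Take $g>0$, $b_1>0$, $2b_0\ge g^2$, $\beta\in[0,1]$, and
\begin{align*}
b(x)=b_0-b_1x,\qquad G=\beta g,\qquad\Sigma(x)=(1-\beta^2)g^2x.
\end{align*}
The limit $X$ is a Cox--Ingersoll--Ross process, and $\beta^2$ is the endogenous share of its quadratic variation.
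For $\beta=0$, $Y$ is the Cox process with intensity $a_nX$.
For $\beta=1$, it is the Hawkes process with kernel $a_n^{1/2}g\exp(-(a_n^{1/2}g+b_1)t)$, whose branching ratio tends to $1$.
Formula \eqref{one} gives $J=(\beta^3-1)g^2/3$. Hence, for two values $\beta$ and $\beta'$,
\begin{align*}
V=\frac{(\beta'^3-\beta^3)^2}{72}\,\langle\log X\rangle_T.
\end{align*}
Consider $\beta=0$ against $\beta'=1$ in the limit experiment, conditionally on $X$.
The most powerful test of level $5\%$ has power $\Phi(V^{1/2}-1.645)$.
This is about $6.3\%$ when $\langle\log X\rangle_T=1$.
A power of $80\%$ needs $\langle\log X\rangle_T\approx445$.

Second, each latent intensity in the simulation of \cite{K} is a geometric Brownian motion, $\Sigma(x)=\sigma_1^2x^2$.
Give it an initial density as in [C], and compare it with the pure feedback model with the same drift and $G'(x)=\sigma_1x^{1/2}$.
Then $J=\sigma_1^2x/6$ and $J'=0$, so $V=\sigma_1^2T/288$.
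For the values $\sigma_1=0.2$ and $T=1$ used there, the total variation distance between the two univariate laws tends to about $0.0047$.
For the bivariate model, whose latent correlation is $0.7$, Corollary \ref{ci} applies.
For $\rho\le0$, all entries of $G_\rho$ are positive.
So mutual excitation with independent or negatively correlated shocks cannot be consistently excluded.

Finally, let $d=1$ and $\varphi(t)=\sum_{j=1}^k\alpha_je^{-l_jt}$, with $\alpha_j>0$, distinct $l_j>0$ and $\int_0^\infty\varphi=1$.
Its Laplace transform $\hat\varphi$ is strictly decreasing between its poles. Hence
\begin{align*}
\frac1{1-\hat\varphi(z)}=1+\sum_{j=1}^k\frac{g_j}{z+\gamma_j},\qquad0=\gamma_1<\dots<\gamma_k,\quad g_j>0.
\end{align*}
Take $F=\diag(\gamma_j)$, $H=(1,\dots,1)$, $G=(g_1,\dots,g_k)^\star$ and $\sigma=0$.
Then $H(z+\Gamma)^{-1}G=\hat\varphi(z)$, so the eigenvalues of $\Gamma$ are the $l_j$, and [A] (ii) holds.
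Let $b(s)=b_0G-b_1\Gamma s$ with $b_1>0$ and $2b_0\ge g_1$, which ensures [B].
With $T_n=a_n^{1/2}+b_1$, the process $Y$ is a Hawkes process with kernel
\begin{align*}
(1-b_1/T_n)\,T_n\varphi(T_nt),
\end{align*}
where $S_0$ represents the effect of the past. This is the scaling of \cite{JR}.
Partial fractions give
\begin{align*}
f(x,\omega)=x\Big(1+\sum_{j=1}^k\frac{\varsigma_j}{\omega^2+\gamma_j^2}\Big),\qquad
\varsigma_1=g_1^2,\quad\varsigma_j=\frac{2\gamma_jg_j}{1-\hat\varphi(\gamma_j)}>0\quad(j\ge2).
\end{align*}
This is also the spectrum of the Cox model with $b'=b$ and $\Sigma'(s)=(Hs)\diag(\varsigma_j)$.
For $k\ge2$, no stationary Hawkes process with such a kernel is a Cox process \cite{P}.
Nevertheless, by Theorem \ref{main}, the nearly unstable process above and this Cox process are mutually contiguous.

\begin{thebibliography}{99}

\bibitem{EK} S. N. Ethier and T. G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

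\bibitem{FS} V. Filimonov and D. Sornette. Apparent criticality and calibration issues in the Hawkes self-excited point process model: application to high-frequency financial data. \emph{Quantitative Finance}, 15:1293--1314, 2015.

\bibitem{HBB} S. J. Hardiman, N. Bercot and J.-P. Bouchaud. Critical reflexivity in financial markets: a Hawkes process analysis. \emph{European Physical Journal B}, 86:442, 2013.

\bibitem{H} A. G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika}, 58:83--90, 1971.

\bibitem{HM} M. Herrera-Mar\'in. Learning the exogenous rate but not the distance to criticality in nearly unstable heavy-tailed Hawkes processes. arXiv:2609.38268, 2026.

\bibitem{JR} T. Jaisson and M. Rosenbaum. Limit theorems for nearly unstable Hawkes processes. \emph{Annals of Applied Probability}, 25:600--631, 2015.

\bibitem{JL} J. Jung and K. Lee. Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428, 2026.

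\bibitem{K} A. Kimura. Confidence interval for correlation estimator between latent processes. arXiv preprint, October 2017.

\bibitem{KY} A. Kimura and N. Yoshida. Estimation of correlation between latent processes. In \emph{Advanced Modelling in Mathematical Finance}. Springer, 2016.

\bibitem{LR} P. Lancaster and L. Rodman. \emph{Algebraic Riccati Equations}. Oxford University Press, 1995.

\bibitem{P} G. Petrillo. When is a Hawkes process a Cox process? arXiv:2612.26908, 2026.

\bibitem{Pi} J. Picard. Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio. \emph{SIAM Journal on Applied Mathematics}, 46:1098--1125, 1986.

\bibitem{PSVY} Y. Potiron, O. Scaillet, V. Volkov and S. Yu. High-frequency estimation of It\^o semimartingale baseline for Hawkes processes. Swiss Finance Institute Research Paper 25-13, 2025.

\bibitem{Pr} J. W. Pratt. Length of confidence intervals. \emph{Journal of the American Statistical Association}, 56:549--567, 1961.

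\bibitem{Ra} A. Rantzer. On the Kalman--Yakubovich--Popov lemma. \emph{Systems \& Control Letters}, 28:7--10, 1996.

\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
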